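# On the number of sweeps the fixed-order Metropolis algorithm needs to reach every binary state

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary distribution with full support, one sweep of Gibbs sampling can lead from any state to any other. A Metropolis sweep in general cannot, because it must accept every improving flip. Brügge, Fischer and Igel proved that every state still becomes reachable eventually if ties are broken at random. We ask how many sweeps this takes. For $n$ variables, the worst case lies between $c\,2^n/n$ and $2^{n+1}$. In the slow examples there are no ties, and the support of the chain grows only linearly for exponentially many sweeps, at every temperature. Exponential delays also occur for energies with interactions of bounded order. In contrast, $O(n+D\log n)$ sweeps always suffice, where $D$ is the length of the longest sequence of improving flips. For Ising models with uniform couplings and bounded degree, the worst case is of order $\log n$.

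## 1 Introduction

The Metropolis algorithm (Metropolis et al., 1953) is commonly applied to binary variables by sweeping through them in a fixed order. The resulting chain can be reducible (Friedberg and Cameron, 1970). Brügge et al. (2021), extending their work on restricted Boltzmann machines (Brügge et al., 2013), showed that only ties are to blame. If a flip that leaves the probability unchanged is accepted with probability $1/2$, the chain is ergodic for every distribution with full support.

Their proof excludes closed sets by contradiction and does not produce a route between two given states. This raises the question of how long the routes are. They might be expected to be short. Every flip has positive probability, and with Gibbs sampling or randomly chosen sites any two states are at most $n$ single-site updates apart.

We show that the routes can be exponentially long, and we determine their worst-case length up to a factor $O(n)$. We also give two conditions under which they are short.

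Section 2 states the results and Section 3 proves them, with one construction deferred to Appendix A. Section 4 applies them to standard models, and Section 5 concludes.

## 2 Main results

Let $n\ge2$ and let $p\propto e^{-E}$ be a distribution with full support on $\Omega^n=\{0,1\}^n$. States are added modulo 2. We write $e_i$ for the $i$-th unit vector and $\bar x$ for the state $x$ with all sites flipped. The modified Metropolis operator of Brügge et al. (2021) flips site $i$ with probability

$$
T_i(x\to x+e_i)=\begin{cases}1&\text{if }p(x+e_i)>p(x),\\ p(x+e_i)/p(x)&\text{if }p(x+e_i)<p(x),\\ 1/2&\text{if }p(x+e_i)=p(x),\end{cases}\tag{1}
$$

and otherwise *rejects*, that is, stays at $x$. Without ties this is the standard Metropolis operator. A *sweep* $\mathbf T$ applies $T_1,\dots,T_n$ in this order. We study

$$
\tau(p)=\min\{k:\ \mathbf T^k(x\to y)>0\text{ for all }x,y\},
$$

the *exponent* of the matrix $\mathbf T$.

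The theorem of Brügge et al. says that $\tau(p)$ is finite. The general bound of Wielandt (1950) for primitive matrices then gives $\tau(p)\le(2^n-1)^2+1$. Diaconis and Ram (2000) analyse fixed-order Metropolis exactly for product measures. Defant et al. (2024) characterize irreducibility for the related toggle chains, whose targets are product measures restricted to a subset. Kwon et al. (2026) compare the spectral gaps of fixed-order and random-order chains. Their bounds depend on the distance between $T_i$ and the Gibbs update and degenerate near ties. We know of no earlier study of $\tau$ for general $p$.

An *ascent* is a sequence of single flips each of which strictly increases $p$. Let $D=D(p)$ be the largest number of flips in an ascent.

**Theorem 1.**

**(a)** *Every $p$ with full support satisfies*
$$\tau(p)\le\min\{\,2^{n+1},\ 4n+4D\lceil\log_2n\rceil\,\}.$$

**(b)** *There is $c>0$ such that, for all large $n$, there are an energy $E$ with pairwise distinct values and a state $x$ with the following property. For every $\beta>0$, $p\propto e^{-\beta E}$ and $k\le c\,2^n/n$, the distribution $\mathbf T^k(x\to\cdot)$ is supported on at most $kn+1$ states. All of them lie in the least probable eighth of $\Omega^n$. In particular, $\tau(p)>c\,2^n/n$.*

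**(c)** *For every multiple $n\ge12$ of $6$, there is an energy $E$ that is a sum of terms involving at most $35$ sites each and for which $\tau(p)\ge2^{n/6}$.*

Part (a) contains a new proof of the ergodicity theorem. Part (b) has no ties, so it concerns the standard algorithm as well. Its proof uses only that improving flips are accepted. It therefore also holds for fixed-order simulated annealing under any cooling schedule.

The second result uses locality. Write $\partial_iE(x)=E(x+e_i)-E(x)$.

**Theorem 2.** *Suppose that $\partial_iE$ depends only on site $i$ and its neighbours in a graph of maximum degree $\Delta$. Let $M,\delta>0$ and suppose that, for all $x$ and $i$,*

$$
|\partial_iE(x)|\le M\qquad\text{and}\qquad|\partial_iE(x)|+|\partial_iE(\bar x)|\in\{0\}\cup[\delta,\infty).
$$

*Then $\tau(p)\le4\lceil e^2(\Delta+1)(1+2M/\delta)\ln(8n)\rceil$.*

Because the hypothesis pairs $x$ with $\bar x$, individual flips may be arbitrarily close to ties. This lets us treat Boltzmann machines with real weights in Section 4.

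## 3 Proof of main results

We use two known theorems.

**Theorem 3** (Evdokimov, 1969; Abbott and Katchalski, 1991). *There is $\lambda>0$ such that for every $r$ the cube $\{0,1\}^r$ contains an induced path (a "snake") with at least $\lambda2^r$ vertices.*

**Theorem 4** (Gross, 1975). *Every probability distribution $\nu$ on $\{0,1\}^n$ satisfies*
$$\sum_z\nu(z)\ln\big(2^n\nu(z)\big)\le\sum_{\{z,z'\}}\big(\sqrt{\nu(z)}-\sqrt{\nu(z')}\big)^2,$$
*where the second sum runs over the edges of the cube.*

For the upper bound in Theorem 1, we count in two ways how often the support of the chain is displaced rather than enlarged. For the lower bounds, we show that the chain can be confined to any sufficiently spread-out path, and then we construct long paths of this kind.

We number single-site steps by $t=1,2,\dots$, and $i(t)\in\{1,\dots,n\}$ denotes the site with $i(t)\equiv t \pmod n$. Let $X_t$ be the state after step $t$. Put $u_0=0$ and $u_t=u_{t-1}+e_{i(t)}$, so that $u_{t+n}=\overline{u_t}$ and $u_{t+2n}=u_t$. The process

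$$Z_t=X_t+u_t$$

is unchanged by an accepted flip, while a rejection at site $i$ adds $e_i$ to it.

### Basic lemma

Fix $X_0$ and let $S_t$ be the support of $X_t$. Since flips are always possible, $|S_t|$ is nondecreasing and $S_t\subseteq S_{t+2n}$.

Consider step $t$ and let $i=i(t)$. Call $x\in S_{t-1}$ *forced* if $x+e_i\notin S_{t-1}$ and $p(x+e_i)>p(x)$. Let $F_t$ be the number of forced states. By (1), there are two possibilities for a pair $\{x,x+e_i\}$ that meets $S_{t-1}$. If it contains a forced state, then $S_t$ contains only its other element. Otherwise $S_t$ contains the whole pair.

**Lemma 1.** *For all $t\ge0$,*

$$\sum_{s=t+1}^{t+2n}F_s\le D\,\big(|S_{t+2n}|-|S_t|\big),\tag{2}$$

$$\sum_{s=t+1}^{t+n}F_s\ge|S_t|\,\log_2\frac{2^n}{|S_{t+n}|}.\tag{3}$$

Inequality (2) is a quantitative counterpart of the cycle argument of Brügge et al. (2021). Inequality (3) adapts the usual entropy proof of the edge-isoperimetric inequality (Harper, 1964) to a moving set.

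*Proof.* Let $h(x)\in[0,D]$ be the length of the longest ascent starting at $x$, and put $\Phi_s=\sum_{x\in S_s}h(x)$. The set $S_s$ arises from $S_{s-1}$ by flipping each forced state and adding $|S_s|-|S_{s-1}|$ further states. Flipping a forced state lowers its value of $h$ by at least one. Hence

$$\Phi_s-\Phi_{s-1}\le-F_s+D\big(|S_s|-|S_{s-1}|\big).$$

Sum over $2n$ steps. Since $S_t\subseteq S_{t+2n}$, we have $\Phi_{t+2n}\ge\Phi_t$, and (2) follows.

For (3), let $Y_t$ be uniform on $S_t$. For $s=t+1,\dots,t+n$, obtain $Y_s$ from $Y_{s-1}$ by flipping site $i(s)$ if $Y_{s-1}$ is forced, and by replacing that site with a fresh fair bit otherwise. Then $Y_s\in S_s$. On each pair $\{x,x+e_{i(s)}\}$, the two probabilities are either exchanged or averaged. So no state ever has probability above $1/|S_t|$.

Each site is updated once, so $Y_t$ and $Y_{t+n}$ determine all intermediate states. The chain rule for Shannon entropy gives

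$$
\log_2|S_{t+n}|\ge H(Y_{t+n}\mid Y_t)=\sum_{s=t+1}^{t+n}\Pr(Y_{s-1}\text{ is not forced})\ge n-\frac1{|S_t|}\sum_{s=t+1}^{t+n}F_s.\qquad\square
$$

It is enough to reach half of the states.

**Lemma 2.** *Suppose that, for both the given update order and its reverse, the support after $k$ sweeps has more than $2^{n-1}$ elements from every starting state. Then $\tau(p)\le2k$.*

*Proof.* Each $T_i$ satisfies detailed balance. The reversed sweep $\tilde{\mathbf T}$ therefore satisfies $p(z)\mathbf T^k(z\to y)=p(y)\tilde{\mathbf T}^k(y\to z)$. The supports of $\mathbf T^k(x\to\cdot)$ and $\tilde{\mathbf T}^k(y\to\cdot)$ share a state, so $\mathbf T^{2k}(x\to y)>0$. $\square$

### Reduction to a path problem

Long induced paths are a familiar way to slow down local search (Horn et al., 1994). Here we must confine a chain that can accept any flip, which requires more room around the path.

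Arrange the sites $1,\dots,n$ on a circle. An *arc* is a set of cyclically consecutive sites, where the empty set and the full set count as arcs. A *track* of length $L\ge2$ is a sequence $z^0,\dots,z^L$ with $z^s=z^{s-1}+e_{b_s}$ such that, whenever $|s-s'|\ge2$, the sites at which $z^s$ and $z^{s'}$ differ do not form an arc. In particular, $b_s$ and $b_{s+1}$ are neither equal nor adjacent on the circle.

The reverse of a track is a track. At least one of the two is *slow*, meaning that $b_{s+1}<b_s$ for at least half of the indices $1\le s\le L-1$.

An energy $E$ *guides* the track if

$$
E(z^s+u_j)<E(z^s+u_{j-1})\qquad\text{for all }1\le s\le L-1\text{ and }j\not\equiv b_{s+1}\pmod n.\tag{4}
$$

This condition involves only the *orbits* $O(z^s)=\{z^s+u_j:j\in\mathbb Z_{2n}\}$. They are the cycles that Brügge et al. (2021) associate with singleton sets.

**Lemma 3.** *Every track is guided by an energy with integer values in $[-nL,nL]$.*

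*Proof.* The support of $u_j+u_l$ is an arc whose size is the distance between $j$ and $l$ in $\mathbb Z_{2n}$. Hence each orbit has $2n$ elements, and orbits of nonconsecutive track states are disjoint. With $b=b_{s+1}$, the orbits $O(z^s)$ and $O(z^{s+1})$ share only the states

$$z^s+u_b=z^{s+1}+u_{b-1},\qquad z^s+u_{b-1}=z^{s+1}+u_b\tag{5}$$

and their complements.

For $1\le s\le L-1$, put $\rho=(j-b_{s+1})\bmod n$ and $q=(b_s-b_{s+1})\bmod n$. Then $2\le q\le n-2$. Define

$$
E(z^s+u_j)=\begin{cases}
n(s+1)&\text{if }\rho=0,\\
ns+q-1-\rho&\text{if }1\le\rho\le q-1,\\
-ns+q-\rho&\text{if }q\le\rho\le n-2,\\
-n(s+1)&\text{if }\rho=n-1.
\end{cases}\tag{6}
$$

Complementary states receive equal values. The first state in (5) has $\rho=0$ in $O(z^s)$ and $\rho=q-1$ in $O(z^{s+1})$, so both prescriptions give it the value $n(s+1)$. The second has $\rho=n-1$ and $\rho=q$, respectively, and both give it the value $-n(s+1)$. Thus (6) is consistent.

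The right-hand side of (6) decreases strictly in $\rho$, which is (4). Set $E=0$ on all other states. $\square$

**Lemma 4.** *Let $E$ guide a slow track of length $L$, and let $X_0=z^1$. After $k<(L-1)/2$ sweeps, the support of the chain has at most $\min\{kn+1,L-1\}$ elements, all in $O(z^1)\cup\dots\cup O(z^{L-1})$. Consequently $\tau(p)\ge(L-1)/2$.*

*Proof.* Suppose $Z_{t-1}=z^s$ with $1\le s\le L-1$. Step $t$ proposes to move from $z^s+u_{t-1}$ to $z^s+u_t$. By (4), the proposal must be accepted unless $i(t)=b_{s+1}$, and a rejection at that site gives $Z_t=z^{s+1}$. So $Z$ can only advance along the track until it reaches $z^L$.

Reaching $z^L$ requires rejections at $b_2,\dots,b_L$ in this order. If $b_{s+1}<b_s$, the two corresponding rejections fall in different sweeps. This happens for at least $(L-3)/2$ indices $s\ge2$. Hence $z^L$ cannot be reached in fewer than $(L-1)/2$ sweeps. The claims follow, since $Z$ advances at most once per step and $L-1<2^n$. $\square$

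### Long tracks exist

The orbits along a track are almost disjoint, so its length is $O(2^n/n)$. This order is attained.

**Lemma 5.** *For all large $n$ there is a track of length at least $\lambda2^{n-15}/n$ along which seven sites are constantly $0$.*

*Proof.* We run through a Gray code and protect it with a checksum. Put $r=\lceil\log_2(2n)\rceil$ and $m=n-2r-12$.

Choose $\alpha_0,\dots,\alpha_m\in\mathbb F_2^r$ such that the $\alpha_j$ are distinct and the sums $\alpha_{j-1}+\alpha_j$ are distinct. A greedy choice works, since each step excludes fewer than $2m<2^r$ values. Define a linear map $\sigma:\mathbb F_2^m\to\mathbb F_2^r$ by $\sigma(e_j)=\alpha_{j-1}+\alpha_j$. For $j\le l$,

$$\sigma(e_j+\dots+e_l)=\alpha_{j-1}+\alpha_l\ne0.\tag{7}$$

Let $y^0,\dots,y^{2^m-1}$ be the reflected Gray code. It lists $\mathbb F_2^m$ with one flip per step. Whenever it flips a coordinate $j\ge2$, the coordinates $1,\dots,j-1$ read $(0,\dots,0,1)$.

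*Layout.* Divide the sites into seven blocks:

- a data block of $m$ sites;
- two interleaved registers $P_1,Q_1,\dots,P_r,Q_r$;
- five single sites, holding a bit $d$ and four flags.

Each block is preceded by a marker site that is always $0$. This uses $m+2r+12=n$ sites. We call $(P,Q,d,\text{flags})$ the *auxiliary content*.

*The path.* Suppose that $y^{a+1}=y^a+e_j$. The data block makes this step while the auxiliary content has the following value $A_a$. Of the two words $y^a$ and $y^{a+1}$, register $P$ holds $\sigma$ of the one with odd index and $Q$ holds $\sigma$ of the one with even index. The bit $d$ equals $y^a_j$. The flags are $0000$ for even $a$ and $1111$ for odd $a$.

In *stage* $a$, for $1\le a\le2^m-2$, the data block holds $y^a$ and the auxiliary content moves from $A_{a-1}$ to $A_a$. For odd $a$, the register $P=\sigma(y^a)$ stays fixed and we proceed as follows.

1. Change the flags from $0000$ to $1000$.
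2. Move $Q$ along a snake from Theorem 3, translated to start at the current value of $Q$.
3. Change the flags to $1100$ and then to $1110$.
4. Move $(Q,d)$ to its value in $A_a$ along a shortest path.
5. Change the flags to $1111$.

For even $a$, exchange the roles of $P$ and $Q$ and complement all flag patterns.

Each stage is an induced path. Indeed, the states with a given flag pattern form an induced path, nonconsecutive patterns differ in at least two flags, and one of any two consecutive patterns occurs in just one state of the stage. Concatenating the stages gives a path of length at least

$$(2^m-2)\lambda2^r\ge\lambda2^{n-r-13}\ge\lambda2^{n-15}/n.$$

*The track property.* Suppose that two nonconsecutive states of this path differ exactly on an arc. The arc contains no marker, so it lies within one block.

**Case 1: the data agree.** The two states belong to the same stage, so they differ in at least two sites. No two sites that change during a stage are adjacent on the circle, because one of the interleaved registers stays fixed. This is a contradiction.

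**Case 2: the data differ.** Then the auxiliary contents agree, and by (7) the two data words have different checksums. Any flag pattern other than $0000$ and $1111$ identifies a register holding the checksum of the current data, so these patterns are excluded.

The common auxiliary content is therefore $A_a=A_{a'}$ with $a\equiv a'\pmod2$, and the data words lie in $\{y^a,y^{a+1}\}$ and $\{y^{a'},y^{a'+1}\}$, respectively. We have $\sigma(y^a)=\sigma(y^{a'})$ and $\sigma(y^{a+1})=\sigma(y^{a'+1})$. So we may assume that the two words are $y^a$ and $y^{a'+1}$.

The sum $P+Q=\sigma(e_j)$ determines $j$, so both Gray code steps flip the same coordinate $j$. The two words agree below $j$ by the property of the Gray code. They differ at $j$ because the bits $d$ agree. Hence their sum is $e_j+\dots+e_l$ for some $l\ge j$. Its checksum is $\sigma(e_j)$, so (7) gives $\alpha_l=\alpha_j$ and $l=j$. Then $y^{a'+1}=y^{a+1}$, and the two states are consecutive, a contradiction. $\square$

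*Proof of Theorem 1.* **(a)** Apply (3) to two successive sweeps and combine with (2). This gives

$$D\big(|S_{t+2n}|-|S_t|\big)\ge2|S_t|\log_2\frac{2^n}{|S_{t+2n}|}.\tag{8}$$

So the support grows in every double sweep until it equals $\Omega^n$, and $\tau(p)\le2^{n+1}$.

Now put $a_w=n-\log_2|S_{2nw}|$, so that $a_0=n$. If $D=0$, then (8) gives $a_1=0$. Otherwise it gives

$$a_{w-1}-a_w\ge\log_2(1+2a_w/D)\ge\min\{1,\,2a_w/D\}.$$

Each double sweep thus either lowers $a$ by at least $1$ or divides it by at least $1+2/D$. Let $W=n+D\lceil\log_2n\rceil$. Among the first $W$ double sweeps, at least $n$ are of the first kind or at least $D\lceil\log_2n\rceil$ are of the second. Since $(1+2/D)^D\ge3$, both cases give $a_W<1$. The quantity $D$ does not depend on the update order, so Lemma 2 yields $\tau(p)\le4W$.

**(b)** Take the track of Lemma 5 in a slow direction, with the energy (6) on $U=O(z^1)\cup\dots\cup O(z^{L-1})$. On $U$ the seven markers show at most $14$ of their $128$ patterns, so $|U|<2^n/8$. Give all states outside $U$ lower energy than those in $U$, and perturb $E$ slightly to make its values distinct. Condition (4) still holds, and it holds for $\beta E$ as well. Lemma 4 gives the claim.

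**(c)** See Appendix A. $\square$

Applied to initial pieces of the same track, Lemmas 3 and 4 give distributions with $D\le2nL$ and $\tau\ge(L-1)/2$ for every $L$ up to order $2^n/n$. The dependence on $D$ in part (a) is therefore optimal up to a factor $O(n\log n)$.

### Local interactions

We compare $Z$ with a continuous-time chain whose stationary distribution is uniform. Two standard tools then apply: entropy decay (Diaconis and Saloff-Coste, 1996) and scheduling updates in parallel according to their dependencies (see Feng et al., 2021).

*Proof of Theorem 2.* Let $g_j(z)=E(z+u_j)-E(z+u_{j-1})$ for $1\le j\le2n$. These $2n$ numbers sum to zero. For $j\in\{i,n+i\}$ we have $g_j(z+e_i)=-g_j(z)$. Moreover, $g_i(z)=\partial_iE(x)$ and $g_{n+i}(z)=\partial_iE(\bar x)$ for $x=z+u_{i-1}$.

Consider the continuous-time chain that jumps from $z$ to $z+e_i$ at rate

$$
R_i(z)=\begin{cases}1&\text{if }g_i(z)=g_{n+i}(z)=0,\\ \big(g_i(z)^++g_{n+i}(z)^+\big)/\delta&\text{otherwise.}\end{cases}
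$$

This rate depends only on site $i$ and its neighbours, and it is at most $\Lambda=1+2M/\delta$. If $R_i(z)>0$ and $Z=z$, the Metropolis chain can reject at site $i$ in at least one half of a double sweep. Furthermore,

$$
R_i(z)+R_i(z+e_i)\ge1,\qquad\sum_i\big(R_i(z)-R_i(z+e_i)\big)=\frac1\delta\sum_{j=1}^{2n}g_j(z)=0.\tag{9}
$$

Thus the chain is irreducible with uniform stationary distribution.

Start it at $X_0$. Let $\nu=\nu_\theta$ be its law at time $\theta>0$, and let $K(\theta)=\sum_z\nu(z)\ln(2^n\nu(z))$. Using $\ln v\le2(\sqrt v-1)$ and the identity in (9), we get

$$
K'(\theta)=\sum_{z,i}R_i(z)\nu(z)\ln\frac{\nu(z+e_i)}{\nu(z)}\le-\sum_{z,i}R_i(z)\big(\sqrt{\nu(z)}-\sqrt{\nu(z+e_i)}\big)^2.
$$

By the inequality in (9) and Theorem 4, $K'\le-K$. At time $\theta_*=\ln(8n)$ we therefore have $K<1/8$. By Pinsker's inequality, $\nu_{\theta_*}$ is within $1/4$ of the uniform distribution in total variation.

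Realize the chain by a Poisson clock of rate $\Lambda$ at each site, where a ring at $i$ causes a jump with probability $R_i(z)/\Lambda$. Call a time-ordered sequence of rings *linked* if successive rings are at equal or neighbouring sites. Let $k=\lceil e^2(\Delta+1)\Lambda\theta_*\rceil$. The expected number of linked sequences of $k$ rings before time $\theta_*$ is at most

$$n\,\frac{\big((\Delta+1)\Lambda\theta_*\big)^k}{k!}\le ne^{-k}\le\frac18.$$

The endpoints of runs without such a sequence thus form a set of $\nu_{\theta_*}$-measure at least $7/8$. This set contains at least $5/8$ of all states.

Fix such a run, and define the *depth* of a ring as the length of the longest linked sequence ending in it. At equal or neighbouring sites, a later ring has strictly greater depth. In the $w$-th double sweep, let the Metropolis chain reject once at the site of each jump of depth $w$ and accept all other flips.

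By induction on $w$, just before each of these rejections $Z$ agrees, on that site and its neighbours, with the state just before the corresponding jump. So the rejection is possible in a suitable half of the double sweep. After $2k$ sweeps, $X=Z$ is the endpoint of the run.

The hypotheses do not involve the update order, so Lemma 2 gives $\tau(p)\le4k$. $\square$

## 4 Examples

In this section we use spins $s_i=(-1)^{x_i}$. A Boltzmann machine has energy $E=-\sum_{\{i,j\}}J_{ij}s_is_j-\sum_ih_is_i$, where the first sum runs over the edges of a graph of maximum degree $\Delta\ge1$.

**Ising models with uniform coupling.** Let $J_{ij}=J\ne0$ and $h=0$, as in the experiments of Brügge et al. (2021). Theorem 2 applies with $M=2\Delta|J|$ and $\delta=2|J|$. It gives $\tau=O(\Delta^2\log n)$ for every coupling strength and update order.

The logarithm is needed. Take $J>0$ on the complete binary tree of height $d$, update parents before children, and start with spins that alternate from level to level. As long as an internal site and its children have never rejected, the site disagrees with both children whenever it is updated. Flipping it then lowers the energy by at least $2J$.

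By induction, a site of height $h$ cannot reject in the first $h$ sweeps. The spin at the root is therefore deterministic for $d$ sweeps, and $\tau\ge d+1=\log_2(n+1)$.

**Boltzmann machines with biases.** We have $|\partial_iE(x)-\partial_iE(\bar x)|=4|h_i|$. Suppose that all parameters are at most $B$ in absolute value and that $|h_i|\ge\eta>0$ for all $i$. Then Theorem 2 gives

$$\tau=O\big(\Delta^2(B/\eta)\log n\big).$$

If the biases are random with uniformly bounded densities, we may take $\eta=n^{-2}$ with probability $1-O(1/n)$. For bounded $B$, the exponent is then polynomial on every graph, whatever the couplings are.

**Models with short ascents.** If $E$ counts the violated constraints among $m$ arbitrary constraints, then $D\le m$ and $\tau=O(n+m\log n)$.

Boltzmann machines on trees have $D=O(n^2)$ (Kaznatcheev et al., 2020). So do antiferromagnets without field on cubic graphs (Poljak, 1995). In both cases Theorem 1(a) gives $\tau=O(n^2\log n)$, regardless of the sizes of the weights.

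## 5 Conclusions

The fixed-order Metropolis algorithm with random tie-breaking can reach every binary state, but it may need almost as many sweeps as there are states. The delay is caused by transitions of probability zero, so changing the temperature does not remove it. It requires exponentially long ascents, and it does not occur in the standard models of Section 4.

Two questions remain open. First, our worst-case bounds differ by a factor of order $n$, and longer tracks cannot close this gap. Second, we have not tried to minimize the interaction order in Theorem 1(c). In particular, we do not know whether $\tau$ is polynomial for all pairwise models with unrestricted weights.

## A Examples with interactions of bounded order

We prove Theorem 1(c) by constructing a track on which (6) is a polynomial of low degree. Let $n=6\ell$ with $\ell\ge2$.

### A counter with local rules

Let $C_\ell$ be the set of $v\in\mathbb Z^\ell$ such that $0\le v_1\le4$ and, for $1\le l<\ell$,

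$$
v_{l+1}=2v_l\ \text{ if }v_l\text{ is even},\qquad|v_{l+1}-2v_l|\le2\ \text{ if }v_l\text{ is odd}.\tag{10}
$$

We claim that $C_\ell$ can be listed as $v^0=0,\dots,v^L=(4,8,\dots,2^{\ell+1})$, where each step increases one coordinate by $1$. This is clear for $C_1$.

Suppose it holds for $C_\ell$. A step in a coordinate $l<\ell$ has an endpoint with $v_l$ even, so by (10) both endpoints have $v_\ell$ even. Hence each point with $v_\ell$ odd is entered and left by steps in coordinate $\ell$. Replace each such point by its five extensions in increasing order, and every other point by its unique extension. This lists $C_{\ell+1}$ as required.

It follows that $s=\sum_lv^s_l$ and $L=2^{\ell+2}-4$.

### The track

Encode the residues $0,\dots,5$ modulo 6 by the induced cycle $000,100,110,111,011,001$. Encoding every coordinate of $v^s$ gives $w^s\in\{0,1\}^{3\ell}$. We call the three bits encoding $v_l$ *level* $l$.

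The path $w^0,\dots,w^L$ is induced. To see this, suppose that the encodings of $v,v'\in C_\ell$ differ in at most one bit. Then $v_l-v'_l\equiv0\pmod6$ for all $l$, except for at most one $l$ where the difference is congruent to $\pm1$. We have $|v_1-v_1'|\le4$, and by (10), $|v_l-v'_l|\le1$ implies $|v_{l+1}-v'_{l+1}|\le4$. An integer of absolute value at most 4 that is congruent to $0$ or $\pm1$ modulo 6 equals that number. By induction on $l$, the points $v$ and $v'$ are equal or consecutive.

Let $z^s$ hold bit $k$ of $w^s$ at site $2k$, and a marker $0$ at every odd site. Nonconsecutive states differ in at least two even sites and in no odd site, so this is a track.

### Local descriptions

Below, degrees refer to real polynomials in the bits. A function of at most three levels has degree at most 9.

First, the residues determine $v_1$, and levels $l$ and $l+1$ determine $v_{l+1}-2v_l$. The index $s=\sum_lv_l^s$ is a linear combination of these quantities. So there is a polynomial $\Theta$ of degree at most 6 with $\Theta(w^s)=s$.

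Second, let bit $k$ belong to level $l$. Whether increasing or decreasing $v_l$ by one stays in $C_\ell$ depends only on levels $l-1,l,l+1$. Hence there are polynomials $N_k^\pm$ of degree at most 9 such that $N_k^\pm(w^s)$ is the indicator of $w^s+e_k=w^{s\pm1}$.

Third, let $V_k(w)$ be the indicator that these levels of $w$ are codewords and that their residues satisfy, modulo 6, the defining conditions of $C_\ell$ that involve $v_l$. It has degree at most 9. Any residue sequence satisfying all the conditions modulo 6 lifts to a point of $C_\ell$. So for $w\in\{w^s,w^s+e_k\}$, we have $V_k(w)=1$ exactly when $w$ lies on the path.

Reversing the track replaces $\Theta$ by $L-\Theta$ and exchanges $N^+_k$ with $N^-_k$. We may therefore assume that the subtrack $z^1,\dots,z^{L-1}$ is slow.

### The energy

For fixed $b_s$, $b_{s+1}$ and $j$, the value (6) is an affine function of $s$. Hence, for suitable constants $\varepsilon_{abj}$ and $\kappa_{abj}$, the polynomial

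$$G_j(w)=\sum_{a,b=1}^{3\ell}N^-_a(w)\,N^+_b(w)\,\big(\varepsilon_{abj}\Theta(w)+\kappa_{abj}\big)$$

takes the value (6) at $w=w^s$ for all $1\le s\le L-1$. Its degree is at most 24.

It remains to recover $j$ and $w^s$ from $x=z^s+u_j$. For $k<3\ell$, let $\chi_k(x)$ indicate $x_{2k-1}\ne x_{2k+1}$, and let $\chi_{3\ell}(x)$ indicate $x_{n-1}=x_1$. On the orbits, $\chi_k(x)=1$ exactly when $j\equiv2k-1$ or $j\equiv2k\pmod n$. Define $\omega^k(x)\in\{0,1\}^{3\ell}$ by

$$\omega^k(x)_a=x_{2a}+x_{2k-1}+\mathbf 1[a\ge k]\pmod2.$$

Then $\omega^k(x)=w^s$ if $j\equiv2k-1$, and $\omega^k(x)=w^s+e_k$ if $j\equiv2k$. Writing $\omega^k$ for $\omega^k(x)$, put

$$
E(x)=\sum_{k=1}^{3\ell}\chi_k(x)\Big[V_k(\omega^k)\,G_{2k-1}(\omega^k)+\big(1-V_k(\omega^k)\big)\,G_{2k}(\omega^k+e_k)\Big].
$$

The bracket has degree at most 33 in $\omega^k$. Each resulting term of $E$ involves at most 33 even sites and two markers, so at most 35 sites.

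We check that $E$ agrees with (6) at $x=z^s+u_j$ for $2\le s\le L-2$.

- If $j\equiv2k-1$, then $E(x)=G_{2k-1}(w^s)$.
- If $j\equiv2k$ and $w^s+e_k$ is not on the path, then $E(x)=G_{2k}(w^s)$.
- If $j\equiv2k$ and $w^s+e_k=w^{s\pm1}$, then $x=z^{s\pm1}+u_{j-1}$ and $E(x)=G_{2k-1}(w^{s\pm1})$. This is the correct value because (6) is consistent.

Thus $E$ guides the slow track $z^1,\dots,z^{L-1}$, which has length $L-2$. Lemma 4 gives

$$\tau(p)\ge\frac{L-3}2=\frac{2^{\ell+2}-7}{2}\ge2^{\ell}=2^{n/6}.\qquad\square$$
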